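# THE PRICE OF FIXED VISIT TIMES IN PRINCIPAL COMPONENT ANALYSIS OF LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

Theory for functional principal components has concentrated on two sampling plans: one grid shared by all subjects, and independent random times. We determine what the best nonrandom plan can achieve when different subjects may have different schedules. Suppose that $n$ random functions on $[0,1]^d$ are observed with noise, that the covariance has known Hölder smoothness $r$, that moments of order $4+d/r$ are bounded, and that the eigenvalue of interest is separated from the others. Put $s=r/d$ and $\gamma=s(s+1)/(2s+1)$. With a fixed number $m\ge2$ of visits per subject and at most $L\le n$ different schedules, the minimax rate, optimized over the plan, is $n^{-1/2}+L^{-\gamma}$ for the eigenvalue and $n^{-s/(2s+1)}+L^{-\gamma}$ for the eigenfunction. Thus a sparse nonrandom plan can give root-$n$ eigenvalue estimators if and only if $r\ge d/\sqrt2$. Below that threshold, randomization gives a strictly faster rate than every nonrandom plan. For $r=2$ and $d=1$, order $n^{5/12}$ schedules are necessary and sufficient for root-$n$ eigenvalues, and order $n^{1/3}$ for the eigenfunction rate $n^{-2/5}$. When $m$ may grow and the number of schedules is unrestricted, the eigenvalue rate is $n^{-1/2}+(nm)^{-s}+(nm^2)^{-\gamma}$.

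## 1. Introduction.

1.1. *Regular, random and fixed sampling plans.* Hall, Müller and Wang [7] showed that two noisy observations on each of $n$ smooth curves suffice to estimate covariance eigenvalues at rate $n^{-1/2}$ and eigenfunctions at rate $n^{-2/5}$, provided the observation times are random. They also observed that consistency is lost if everyone is seen at the same few regularly spaced times, and concluded that the stochastic placement of the times is essential to their results.

Random times differ from a common grid in two ways. They vary between subjects, and they are drawn independently of the unknown covariance, which therefore cannot be unfavorably aligned with them. An investigator can obtain the first feature without the second, by dividing the subjects into cohorts and giving each cohort its own timetable. How many timetables are needed? And if there is no limit on their number, is anything still lost by not randomizing?

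We answer both questions for covariances of Hölder smoothness $r$ on a $d$-dimensional domain, under moment and eigenvalue-separation conditions. The answers depend on the exponent

$$
(1.1)\qquad \gamma=\frac{s(s+1)}{2s+1},\qquad s=\frac rd .
$$

The best plan with $L$ schedules of bounded length leaves an error of exact order $L^{-\gamma}$, in both eigenvalues and eigenfunctions, however many subjects are enrolled. Since $L\le n$, root-$n$ estimation requires $\gamma\ge1/2$, that is, $r\ge d/\sqrt2$. This condition is also sufficient, including at the endpoint.

The exponent comes from positive definiteness. For a general Hölder function of $2d$ variables, $L$ function values determine the integral only to within $L^{-s/2}$ [1]. For a covariance, the Cauchy–Schwarz inequality restricts the fine-scale structure, and a plan built on expander graphs can exploit the restriction. We show that a lattice of pairs of times cannot. The error that remains is caused by correlation between fluctuations on two different scales, in two different parts of the domain.

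1.2. *Earlier work.* Cai and Yuan [4] compared common and independent designs for estimating the mean. For principal components on a common grid, minimax theory has been developed by Belhakem et al. [2], Bourarach et al. [3] and Holzmann and Wilk [9]. For independent random times, the results of [7] have been extended by Li and Hsing [11], Zhou, Wei and Yao [20] and Yan and Yao [19]. Chang and Hu [5] obtain root-$n$ eigenvalue estimators from two random visits, with known mean, down to smoothness $1/4$ in their Sobolev scale. In these papers the design is given. Ji and Müller [10] optimize visit times, but for recovering trajectories and predicting responses. To our knowledge, minimax rates over all nonrandom plans have not previously been found for principal components. A gap between fixed and random designs is known in variance estimation; compare [18] with [14].

Several of our tools are borrowed. Lower bounds based on functions that vanish at the nodes, and randomized quadrature with an interpolant as control variate, go back to Bakhvalov [1]. Combining fine resolution in one variable with coarse resolution in the other is due to Smolyak [15]. Heiman, Schechtman and Shraibman [8] used expanders to complete matrices of bounded factorization norm, and Guédon and Vershynin [6] used Grothendieck's inequality to control sparse random graphs. The contribution here is the two-scale obstruction leading to (1.1), together with plans and estimators that match it without logarithmic loss.

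## 2. Functional PCA under fixed sampling plans.

2.1. *Model.* Let $X_1,\ldots,X_n$ be independent copies of a random function $X$ on $\mathscr I=[0,1]^d$, with mean $\mu$ and covariance $\psi$, and put $x=X-\mu$. We identify a kernel with its integral operator on $L_2(\mathscr I)$. The eigenvalues of $\psi$ are $\theta_1\ge\theta_2\ge\cdots$, with orthonormal eigenfunctions $\psi_1,\psi_2,\ldots$. The data are

$$
Y_{ia}=X_i(t_{ia})+\varepsilon_{ia},\qquad 1\le a\le m_i\le m,\quad 1\le i\le n,
$$

where the errors are independent and identically distributed, have zero mean, and are independent of the $X_i$'s.

The list $(t_{i1},\ldots,t_{im_i})$ is the *schedule* of subject $i$. It may contain repeated times. A *fixed plan* is a nonrandom assignment of schedules to subjects. In a *randomized plan* the times are random and independent of the curves and errors, and probabilities include the draw of the times.

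Fix $r>0$ and put $q=\lceil r\rceil$. A function has Hölder norm at most $B$ if its derivatives of order at most $q-1$ are bounded by $B$, and those of order $q-1$ are Hölder continuous with exponent $r-q+1$ and constant $B$. Given $j\ge1$ and $\delta,B>0$, let $\mathcal P$ be the class of models satisfying the following conditions.

- The kernel $\psi$ has Hölder norm at most $B$ on $\mathscr I^2$.
- $\sup_tE|x(t)|^{4+1/s}+E|\varepsilon|^{4+1/s}\le B$.
- $|\theta_i-\theta_j|\ge\delta$ for all $i\ne j$. In particular, $\theta_j\ge\delta$.

The mean is unknown and unrestricted. Eigenfunction error is measured by $\|f-g\|_\pm=\min(\|f-g\|,\|f+g\|)$, where $\|\cdot\|$ is the $L_2$ norm. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\operatorname{sym}H(u,v)=\{H(u,v)+H(v,u)\}/2$. Unless stated otherwise, positive constants $c,C$ depend only on $r,d,j,\delta,B$.

2.2. *Estimation.* Call two subjects with the same schedule a *replicate*. If $Z_a$ is the difference of their $a$th responses divided by $\sqrt2$, then for $a\ne b$ the product $Z_aZ_b$ is unbiased for $\psi(t_a,t_b)$. Its moment of order $2+1/(2s)$ is bounded over $\mathcal P$. All our estimators are built from these products.

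For $\ell\ge0$, divide $\mathscr I$ into $k_\ell=2^{\ell d}$ equal cubes. Let $V_\ell$ consist of the functions that are polynomials, of degree less than $q$ in each coordinate, on each cube. Place a scaled copy of a fixed interior product grid of $q^d$ *nodes* in every cube, and let $I_\ell$ denote interpolation into $V_\ell$ at these nodes. The Lagrange basis functions are uniformly bounded, and each is supported on one cube. Put

$$
x_\ell=I_\ell x,\qquad x_{-1}=0,\qquad D_\ell=x_\ell-x_{\ell-1},\qquad \psi^{[\ell]}=E(x_\ell\otimes x_\ell).
$$

Given a finest level $J$, define

$$
(2.1)\qquad K=k_J,\qquad N=K^{(2s+1)/(s+1)},\qquad \beta=\frac1{2s+2},\qquad N_\ell=N(k_\ell/K)^\beta .
$$

Thus $K^{-s}=N^{-\gamma}$ and $\sum_{\ell\le J}N_\ell\le CN$. For $\ell\le J$, let $\ell'$ be the largest integer in $[0,\ell]$ such that $M_\ell:=k_\ell k_{\ell'}\le N_\ell$. It exists because $N_\ell\ge k_\ell$. We split each increment as

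$$
(2.2)\qquad \psi^{[\ell]}-\psi^{[\ell-1]}=A_\ell+R_\ell .
$$

If $\ell'=\ell$, take $R_\ell=0$. Otherwise take

$$
A_\ell=2\operatorname{sym}E(D_\ell\otimes x_{\ell'}),\qquad
R_\ell=\operatorname{sym}E\{D_\ell\otimes(x_\ell+x_{\ell-1}-2x_{\ell'})\}.
$$

The kernel $A_\ell$ is determined by $O(M_\ell)$ values of $\psi$ and will be measured in full. The kernel $R_\ell$ will be measured only on the edges of a graph.

Marcus, Spielman and Srivastava [12] proved that, for every size $k$ and every $D\ge3$, some sum of $D$ permutation matrices of size $k$ has second singular value at most $2\sqrt{D-1}$. Take $k=k_\ell$ and $D=3k_{\ell'}$, and index rows and columns by the cubes of level $\ell$. Let $W_\ell(u,v)$ be $k/D$ times the entry for the cubes containing $u$ and $v$. Then, with $1$ denoting the constant kernel,

$$
(2.3)\qquad \|W_\ell-1\|_{\rm op}\le 2k_{\ell'}^{-1/2}=2(k_\ell/M_\ell)^{1/2}.
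$$

Using pointwise products, define

$$
(2.4)\qquad \Psi=\sum_{\ell\le J}\{A_\ell+\operatorname{sym}(W_\ell R_\ell)\}
=\sum_{\ell\le J}\ \sum_{p\in\mathcal E_\ell}\psi(p)\,\phi_p .
$$

The second expression is obtained by expanding $A_\ell$ in the Lagrange bases, and doing the same for $R_\ell$ on each of the $3M_\ell$ edges, counted with multiplicity. Each edge contributes a bounded number of terms. Hence $\mathcal E_\ell$ is a list of at most $CM_\ell$ pairs of times, possibly with repetitions, and the $\phi_p\in V_\ell\otimes V_\ell$ are known symmetric kernels.

Use each $p\in\mathcal E_\ell$ as a schedule, with its own

$$
(2.5)\qquad n_\ell=\lceil n(k_\ell/K)^\beta/M_\ell\rceil
$$

replicates. (Constant factors in the numbers of subjects and schedules are removed in Section 4.) Replacing each $\psi(p)$ in (2.4) by the average of the corresponding products gives $\widehat\Psi$. Our estimator $\hat\psi_j$ is a unit eigenfunction for its $j$th largest eigenvalue.

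To estimate $\theta_j$, we compute a smooth pilot estimator $g$ of $\psi_j$. From separate subjects we then estimate $\iint g(u)g(v)\psi(u,v)\,du\,dv$ by a quadrature rule whose nodes do not depend on $g$. The pilot and the rule are constructed in Section 4.

## 3. Theoretical properties.

3.1. *Main theorems.* We say that an estimator *has rate* $\rho$ if $\sup P(\text{error}>z\rho)\to0$ as $z\to\infty$. The supremum is over $\mathcal P$ and over all values of $n$, $L$ and $m$ under consideration. We say that $\rho$ is a *lower bound* for a family of plans if there is $c>0$ such that, for every plan in the family and every estimator,

$$
\sup_{\mathcal P}P(\text{error}\ge c\rho)\ge1/4 .
$$

For lower bounds we always assume that $B$ exceeds a constant depending on $r,d,j,\delta$.

THEOREM 1. *For $1\le L\le n$ there are fixed plans, with two visits per subject and at most $L$ different schedules, under which $\theta_j$ and $\psi_j$ can be estimated at the respective rates*

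$$
(3.1)\qquad n^{-1/2}+L^{-\gamma}\qquad\text{and}\qquad n^{-s/(2s+1)}+L^{-\gamma}.
$$

No choice of times, and no bounded number of further visits, improves these rates.

THEOREM 2. (a) *For every fixed plan with at most $L$ schedules, each of length at most $m$, there are two Gaussian models in $\mathcal P$ that give the data the same distribution, and whose $j$th eigenvalues and $j$th eigenfunctions both differ by at least $c(Lm^2)^{-\gamma}$.*

(b) *For fixed $m\ge2$, the rates in (3.1) are lower bounds for these plans, with constants that may depend on $m$.*

The next result allows the number of visits to grow.

THEOREM 3. *For fixed plans with at most $m\ge2$ visits per subject, and no restriction on the number of schedules,*

$$
(3.2)\qquad n^{-1/2}+(nm)^{-s}+(nm^2)^{-\gamma}
$$

*is a lower bound for estimating $\theta_j$, and is attained by a suitable plan and estimator. The constants do not depend on $m$.*

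3.2. *Discussion.* Take $r=2$ and $d=1$, so that $\gamma=6/5$, and let $m$ be fixed. The rates of [7] are then available without randomization. The root-$n$ eigenvalue rate requires exactly order $n^{5/12}$ schedules, and the eigenfunction rate $n^{-2/5}$ exactly order $n^{1/3}$. The eigenvalue, though estimable at the faster rate, demands the more varied plan.

For rougher covariances or higher dimensions, variety is not enough. When $r=2$ and $d=3$, the best sparse fixed plan has eigenvalue rate $n^{-10/21}$. For a Lipschitz covariance on a planar domain it has rate $n^{-3/8}$. In both cases a randomized plan attains $n^{-1/2}$; see Section 3.4.

Theorem 3 identifies the sampling frequency that compensates for not randomizing. A fixed plan can attain the root-$n$ rate if and only if $m$ is at least of order $n^\tau$, where

$$
\tau=\begin{cases}
0,& s\ge1/\sqrt2,\\[2pt]
\dfrac{1-2s^2}{4s(s+1)},& (\sqrt3-1)/2\le s\le1/\sqrt2,\\[8pt]
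\dfrac{1-2s}{2s},& 0<s\le(\sqrt3-1)/2 .
\end{cases}
$$

Our smoothness condition concerns the covariance, as in the description of minimax rates in the introduction of [7]. The formal conditions of that paper bound two derivatives of the sample paths. This is stronger than our condition with $r=2$, and we do not claim the lower bound $L^{-\gamma}$ for that smaller class. Our plans use the value of $r$, and the quadrature rules are obtained by an existence argument. We have not determined the rate when $m$ grows and $L$ is simultaneously restricted.

3.3. *Proofs of the lower bounds.* Put $G_1=[0,1/3]^d$ and $G_2=[2/3,1]^d$. Let $e_j\equiv1$, and let $e_1,\ldots,e_{j-1}$ be smooth orthonormal functions with zero integral, supported in $G_2$. Define $X^0=\sum_{i\le j}\zeta_ie_i$, where the $\zeta_i$ are independent centered normal variables with variance $4\delta$ for $i<j$ and $2\delta$ for $i=j$. Write $\psi^0$ for its covariance, and take standard normal errors. For large $B$, this model satisfies the conditions of $\mathcal P$ with room to spare. Below, $\eta>0$ is a sufficiently small constant.

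We repeatedly use the following fact. If $\kappa\ge1$ and the derivatives of order $i$ of a smooth function are $O(\kappa^{i-r})$ for $0\le i\le q$, then its Hölder norm is bounded.

LEMMA 1. *Let $U$ and $V$ be centered, jointly Gaussian random functions supported in $G_1$ and $G_2$, respectively. Suppose that their covariances, and $H(u,v)=E\{U(u)V(v)\}$, have Hölder norms at most $C$. Suppose also that $H\ge0$, and that $H(u,v)=0$ whenever $u$ and $v$ belong to the same schedule. Then two Gaussian models in $\mathcal P$ give the data the same distribution, while their $j$th eigenvalues and eigenfunctions differ by at least $c\iint H$.*

PROOF. Take $(U,V)$ independent of $X^0$ and put $X^\pm=X^0+\sqrt\eta\,(U\pm V)$. Both models belong to $\mathcal P$. Their covariances satisfy $\psi^+-\psi^-=4\eta\operatorname{sym}H$, which vanishes on every schedule. Hence the distributions of the data agree.

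Let $(\theta^\pm,e^\pm)$ be the $j$th eigenpairs. Since $\|\psi^\pm-\psi^0\|_\infty\le C\eta$, Weyl's inequality and Lemma 2 below give $|\theta^\pm-2\delta|+\|e^\pm-1\|\le C\eta$, for suitable signs. The equation $e^\pm=\psi^\pm e^\pm/\theta^\pm$ then yields $\|e^\pm-1\|_\infty\le C\eta\le1/2$. Consequently,

$$
(\theta^+-\theta^-)\langle e^+,e^-\rangle=\langle e^+,(\psi^+-\psi^-)e^-\rangle\ge\eta\iint H .
$$

As $0<\langle e^+,e^-\rangle\le1$, this separates the eigenvalues.

Outside $G_1\cup G_2$ we have $\theta^\pm e^\pm=\psi^0e^\pm$, and therefore

$$
(\theta^+-\theta^-)e^+=\psi^0(e^+-e^-)-\theta^-(e^+-e^-).
$$

That set has measure at least $1/3$, and $e^+\ge1/2$ on it. Taking $L_2$ norms there gives $\|e^+-e^-\|_\pm=\|e^+-e^-\|\ge c(\theta^+-\theta^-)$. $\square$

*Proof of Theorem* 2(a). Let $\kappa$ be the least positive integer with $\kappa^{d(2s+1)/(s+1)}\ge2Lm^2$. Put $\kappa'=\lceil\kappa^{s/(s+1)}\rceil\le\kappa$, $k=\kappa^d$ and $k'=\kappa'^d$. Then

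$$
(3.3)\qquad kk'\ge2Lm^2,\qquad k'^{\,s+1}\le Ck^s,\qquad k^{-s}\asymp(Lm^2)^{-\gamma}.
$$

Divide $G_1$ into $k$ equal cubes and $G_2$ into $k'$ equal cubes. Let $w_a$ and $w'_b$ be copies, on these cubes, of a fixed smooth nonnegative bump of height 1 supported in the interior of the unit cube. Put $\chi_{ab}=0$ if some schedule meets both cube $a$ of $G_1$ and cube $b$ of $G_2$, and $\chi_{ab}=1$ otherwise. At most $Lm^2\le kk'/2$ of these numbers vanish.

With independent standard normal $\xi_b$, define

$$
U=k^{-s}k'^{\,s/2}\sum_{a,b}\chi_{ab}\,\xi_b\,w_a,\qquad V=k'^{-s/2}\sum_b\xi_b\,w'_b .
$$

The covariance of $V$ is $k'^{-s}\sum_bw_b'\otimes w_b'$. The covariance of $U$ is a combination of the disjointly supported functions $w_a\otimes w_{a'}$, with coefficients at most $k^{-2s}k'^{\,s+1}\le Ck^{-s}$. Finally,

$$
H=k^{-s}\sum_{a,b}\chi_{ab}\,w_a\otimes w_b' .
$$

Since $k^{-s}=\kappa^{-r}$ and $k'^{-s}=\kappa'^{-r}$, all three kernels have bounded Hölder norm. The kernel $H$ is nonnegative, vanishes on the schedules, and has integral at least $ck^{-s}$. Lemma 1 and (3.3) complete the proof. $\square$

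*Proof of Theorem* 2(b). It remains to obtain the terms involving $n$. We use standard testing inequalities ([17], Chapter 2). Both arguments also apply to randomized plans.

Multiplying the variance of $\zeta_j$ by $1+\eta n^{-1/2}$ changes $\theta_j$ by $2\delta\eta n^{-1/2}$. The Kullback–Leibler divergence between the two distributions of the scores, and hence of the data, is $O(\eta^2)$. Le Cam's inequality gives the lower bound $n^{-1/2}$.

For the eigenfunction we reveal the scores, as in [7]. Divide $G_1$ into $k\ge32$ equal cubes, with $k\asymp n^{1/(2s+1)}$. Let $\tilde w_a$ be copies, on these cubes, of a fixed nonzero smooth bump with zero integral. For $\omega\in\{-1,1\}^k$, replace $e_j$ by the unit-norm multiple $e_\omega$ of $1+\eta k^{-s}\sum_a\omega_a\tilde w_a$. The normalizing factor does not depend on $\omega$, and $e_\omega$ is orthogonal to $e_1,\ldots,e_{j-1}$. So $e_\omega$ is the $j$th eigenfunction of a model in $\mathcal P$.

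The Varshamov–Gilbert lemma provides at least $2^{k/8}$ of these functions at mutual distance at least $c\eta k^{-s}$. Even with the scores revealed, the divergence between any two of the models is at most $Cnm\eta^2k^{-2s}\le Cm\eta^2k$. Fano's inequality gives the lower bound $n^{-s/(2s+1)}$. $\square$

*Lower bound in Theorem* 3. The first term of (3.2) has just been obtained, and the third follows from Theorem 2(a) with $L=n$. For the second, divide $G_1$ into $k$ equal cubes with $2nm\le k\le Cnm$. Put $f=\eta k^{-s}\sum w_a$, summing over cubes that contain no observation time. Replacing $e_j$ by $1+f$ in $X^0$ leaves the data unchanged. It multiplies $\theta_j$ by $\|1+f\|^2\ge1+c\eta(nm)^{-s}$. $\square$

3.4. *Randomized plans and regular plans.* We now compare the best fixed plan with these two alternatives.

COROLLARY 1. *Let $m\ge2$ be fixed and the number of schedules unrestricted. Randomization improves the minimax rate for $\theta_j$ if and only if $r<d/\sqrt2$. It never improves the minimax rate for $\psi_j$.*

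PROOF. The lower bounds $n^{-1/2}$ and $n^{-s/(2s+1)}$ hold for randomized plans. By Theorem 1 with $L=n$, a fixed plan always attains the second, and attains the first when $s\ge1/\sqrt2$.

Suppose $s<1/\sqrt2$. Estimate $\psi_j$ from half of the subjects by Theorem 1, and call the result $g$. Give each remaining replicate two independent uniform times $T_1,T_2$, and average $g(T_1)g(T_2)Z_1Z_2$. Conditionally on $g$, this average has mean $\langle g,\psi g\rangle$ and variance $O(n^{-1})$. By (4.1) below, it estimates $\theta_j$ at rate $n^{-1/2}+n^{-2s/(2s+1)}=o(n^{-\gamma})$. $\square$

PROPOSITION 1. *Suppose each subject has two visits, and all the pairs $(t_{i1},t_{i2})$ belong to a lattice that contains $\mathbb Z^{2d}$ and has $L$ points in $[0,1)^{2d}$. Then $L^{-s/2}$ is a lower bound for both $\theta_j$ and $\psi_j$.*

Since $\gamma>s/2$, such lattices never attain the discretization error $L^{-\gamma}$. A lattice with at most $n$ points cannot give root-$n$ eigenvalues unless $r\ge d$.

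PROOF. The dual lattice has index $L$ in $\mathbb Z^{2d}$. By the pigeonhole principle it contains $z\ne0$ with $|z|_\infty\le L^{1/(2d)}$. For fixed nonnegative bumps $w$ on $G_1$ and $w'$ on $G_2$, put

$$
H(u,v)=L^{-s/2}w(u)w'(v)\,[1-\cos\{2\pi z\cdot(u,v)\}]\,[1-\cos\{2\pi z\cdot(v,u)\}].
$$

This kernel is nonnegative and vanishes on the schedules. Under Lebesgue measure each of the two phases is uniform modulo $2\pi$. So the set where either bracket is small has small measure, uniformly in $z$, and $\iint H\ge cL^{-s/2}$.

Expanding the cosines gives $H=L^{-s/2}\sum_{i\le9}f_i\otimes g_i$, where $f_i$ and $g_i$ are supported in $G_1$ and $G_2$ and have derivatives of order $a\le q$ bounded by $CL^{a/(2d)}$. Apply Lemma 1 with $U=L^{-s/4}\sum_i\xi_if_i$ and $V=L^{-s/4}\sum_i\xi_ig_i$. $\square$

## 4. Proofs of the upper bounds in Theorems 1 and 3.

We truncate eigenvalue estimators to $[0,B]$, so that all errors are bounded. Every claimed rate $\rho$ is at least $n^{-1/2}$. The event $\{\text{error}>z\rho\}$ is therefore empty unless $\rho=O(1/z)$ and $n\ge cz^2$. Hence we may assume that $\rho$ is small, and may ignore events of probability $O(n^{-c})$.

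It also suffices to use $Cn$ subjects and $CL$ schedules, since dividing $n$ and $L$ by a constant changes the rates only by constant factors. In particular, separate subjects and schedules may be used for separate tasks.

*Step* (i): *Approximation lemmas.*

LEMMA 2. *Let $\widetilde\Psi$ be a compact symmetric operator with $\|\widetilde\Psi-\psi\|_{\rm op}\le\delta/4$, and let $\tilde\psi_j$ be its $j$th eigenfunction. Then $\|\tilde\psi_j-\psi_j\|_\pm\le C\|(\widetilde\Psi-\psi)\psi_j\|$. Moreover, for every unit vector $g$,*

$$
(4.1)\qquad |\langle g,\psi g\rangle-\theta_j|\le C\|g-\psi_j\|_\pm^2 .
$$

PROOF. By Weyl's inequality, the spectrum of $\widetilde\Psi$, apart from its $j$th eigenvalue, is at distance at least $\delta/2$ from $\theta_j$. Hence

$$
\|(\widetilde\Psi-\psi)\psi_j\|^2=\|\widetilde\Psi\psi_j-\theta_j\psi_j\|^2\ge\tfrac14\delta^2(1-\langle\tilde\psi_j,\psi_j\rangle^2)\ge\tfrac18\delta^2\|\tilde\psi_j-\psi_j\|_\pm^2 .
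$$

For (4.1), note that with $f=g\mp\psi_j$ we have $\langle g,\psi g\rangle-\theta_j=\langle f,\psi f\rangle-\theta_j\|f\|^2$. $\square$

For a kernel $H$ of finite rank, define the factorization norm

$$
\Gamma(H)=\inf\Big\{\sup_u|F(u)|\,\sup_v|G(v)|:\ H(u,v)=F(u)\cdot G(v)\Big\},
$$

where $F$ and $G$ are measurable maps into a Euclidean space. It is invariant under transposition. Put $H_{\ell\lambda}=E(D_\ell\otimes D_\lambda)$. The next lemma is where positive definiteness enters.

LEMMA 3. *For every covariance kernel $\psi$ of Hölder norm at most $B$,*

$$
(4.2)\qquad \|\psi-\psi^{[\ell]}\|_\infty+\sup_tE\{x(t)-x_\ell(t)\}^2\le Ck_\ell^{-s},
$$

$$
(4.3)\qquad \Gamma(R_\ell)\,(k_\ell/M_\ell)^{1/2}\le CK^{-s}(k_\ell/K)^{1/4}\qquad(\ell\le J),
$$

$$
(4.4)\qquad \Gamma(H_{\ell\lambda})\le C\min\{(k_\ell k_\lambda)^{-s/2},\ k_\ell^{-s}k_\lambda^{1/2}\}\qquad(\lambda\le\ell).
$$

PROOF. On a product of two cubes of level $\ell$, the kernel $\psi$ is within $Ck_\ell^{-s}$ of a polynomial of total degree less than $q$. The operator $I_\ell\otimes I_\ell$ reproduces that polynomial and is bounded in supremum norm. This bounds the first term in (4.2).

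The functional $f\mapsto f(t)-I_\ell f(t)$ is bounded, involves one cube only, and annihilates polynomials of degree less than $q$. Applying it to both arguments of $\psi$ gives $E\{x(t)-x_\ell(t)\}^2$. This bounds the second term.

Thus $D_\ell(u)$ has standard deviation $O(k_\ell^{-s/2})$. When $\ell'<\ell$, the variable $(x_\ell+x_{\ell-1}-2x_{\ell'})(v)$ has standard deviation $O(k_{\ell'}^{-s/2})$. Regarding these variables as vectors in a finite-dimensional subspace of $L_2(P)$, we obtain $\Gamma(R_\ell)\le CM_\ell^{-s/2}$. Maximality of $\ell'$ gives $M_\ell\ge2^{-d}N_\ell$. So the left side of (4.3) is at most

$$
Ck_\ell^{1/2}N_\ell^{-(s+1)/2}=CK^{-s}(k_\ell/K)^{1/4}.
$$

When $\ell'=\ell$, it is zero.

The same factorization gives the first bound in (4.4). For the second, interpolation in the first argument gives $\|H_{\ell\lambda}\|_\infty\le Ck_\ell^{-s}$. Let $F(u)$ list the values of $H_{\ell\lambda}(u,\cdot)$ at the $q^dk_\lambda$ nodes of level $\lambda$, and let $G(v)$ list the corresponding Lagrange functions. Then $H_{\ell\lambda}=F\cdot G$, with $|F|\le Ck_\ell^{-s}k_\lambda^{1/2}$ and $|G|\le C$. $\square$

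Let $\mathcal S_\ell$ be the set of functions in $V_\ell$ whose values at the nodes are all $\pm1$. These functions are uniformly bounded, and $\log|\mathcal S_\ell|\le Ck_\ell$. For a finite signed measure $\nu$ on $\mathscr I^2$, write $\nu(H)=\int H\,d\nu$ and

$$
[\nu]_{\ell\lambda}=\max_{f\in\mathcal S_\ell,\ g\in\mathcal S_\lambda}|\nu(f\otimes g)|.
$$

LEMMA 4. *For $H\in V_\ell\otimes V_\lambda$ and any bounded kernel $W$, the pointwise product satisfies $\|WH\|_{\rm op}\le\|W\|_{\rm op}\Gamma(H)$. Also, $|\nu(H)|\le2[\nu]_{\ell\lambda}\Gamma(H)$.*

PROOF. If $H=F\cdot G$, then $\langle f,(WH)g\rangle=\sum_i\langle fF_i,W(gG_i)\rangle$. The Cauchy–Schwarz inequality gives the first assertion.

Grothendieck's inequality [13] states that, for a real matrix $(c_{ab})$ and vectors $F_a,G_b$ of norm at most 1,

$$
\Big|\sum_{a,b} c_{ab}\,F_a\cdot G_b\Big|\le2\max_{y_a,z_b=\pm1}\Big|\sum_{a,b} c_{ab}\,y_az_b\Big|.
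$$

For the second assertion, expand $H$ in the Lagrange bases and take $c_{ab}$ to be the $\nu$-integral of a product of basis functions. $\square$

We shall also use the standard fact that the expected maximum absolute value of $M$ centered sub-Gaussian variables, each with variance proxy at most $v$, is at most $C\{v\log(2M)\}^{1/2}$.

*Step* (ii): *Eigenfunctions.* Choose the largest $J$ such that $N\le L$ and $K\le n^{1/(2s+1)}$. Then

$$
(4.5)\qquad K^{-s}\asymp L^{-\gamma}+n^{-s/(2s+1)},\qquad (K/n)^{1/2}\le K^{-s}.
$$

The plan in Section 2.2 uses at most $CN\le CL$ schedules and, by (2.5), at most $C(N+n)\le Cn$ subjects. By (2.2)–(2.4) and Lemmas 3 and 4,

$$
(4.6)\qquad \|\Psi-\psi\|_{\rm op}\le CK^{-s}+\sum_{\ell\le J}\|W_\ell-1\|_{\rm op}\,\Gamma(R_\ell)\le CK^{-s}.
$$

Next consider $\Delta=\widehat\Psi-\Psi$. If a kernel $\phi$ is bounded by $b$ and supported on $Q\times Q'$, then

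$$
\|\phi f\|^2\le b^2|Q||Q'|\int_{Q'}f^2 .
$$

Each $\phi_p$ is the symmetrization of such a kernel, of one of two kinds.

- For terms from $A_\ell$, we have $b\le C$ and $|Q||Q'|\le C/M_\ell$. Each point belongs to $Q\cup Q'$ for at most $Ck_\ell$ terms.
- For terms from an edge, we have $b\le Ck_\ell/k_{\ell'}$ and $|Q||Q'|=k_\ell^{-2}$. Since the graph is regular, each point belongs to $Q\cup Q'$ for at most $Ck_{\ell'}$ terms.

As $k_{\ell'}\le k_\ell$, it follows that

$$
\|\phi_p\|_{\rm op}\le C/k_{\ell'},\qquad \sum_{p\in\mathcal E_\ell}\|\phi_pf\|^2\le C\|f\|^2/k_{\ell'} .
$$

By (2.5), $(n_\ell k_{\ell'})^{-1}\le(K/n)(k_\ell/K)^{1-\beta}$. Independence of the replicates now gives

$$
(4.7)\qquad E\|\Delta f\|^2\le C(K/n)\|f\|^2 .
$$

Furthermore, $\Delta$ is a sum of at most $Cn$ independent centered symmetric operators $S_i$ on $V_J$. They satisfy $\|S_i\|_{\rm op}\le C(K/n)|\xi_i|$, where $\xi_i$ is a centered product of responses. The moment condition gives $E\max_i\xi_i^2\le Cn^{4s/(4s+1)}$.

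For a sum $\Delta$ of independent centered symmetric matrices $S_i$ of dimension $D$, Theorem I of Tropp [16] gives

$$
E\|\Delta\|_{\rm op}^2\le C\log(2D)\,\|E\Delta^2\|_{\rm op}+C\log^2(2D)\,E\max_i\|S_i\|_{\rm op}^2 .
$$

Here $D=q^dK$, and $\|E\Delta^2\|_{\rm op}\le CK/n$ by (4.7). Since $K/n\le n^{-2s/(2s+1)}$, the right side is $O(n^{-c})$. Together with (4.6), this shows that Lemma 2 applies to $\widehat\Psi$ outside an event of probability $O(n^{-c})$. Then $\|\hat\psi_j-\psi_j\|_\pm\le C(K^{-s}+\|\Delta\psi_j\|)$, and (4.5) and (4.7) prove the eigenfunction part of Theorem 1.

*Step* (iii): *Quadrature with two visits.* A *rule* is a linear functional

$$
\mathcal Q\psi=\sum_i\sum_{a\ne b}w_{iab}\,\psi(t_{ia},t_{ib}),
$$

where $i$ ranges over a list of schedules. Its *mass* is $\sum|w_{iab}|$. Its *error* is the supremum of $|\mathcal Q\psi-\iint\psi|$ over covariance kernels of Hölder norm at most 1. We construct a rule with $O(L)$ two-visit schedules, bounded mass and error $O(L^{-\gamma})$. Bounded mass is what will keep the variance at order $n^{-1}$.

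Choose the largest $J$ with $N\le L$ in (2.1). Let $\pi$ be the empirical distribution of $\lceil N\rceil$ independent uniform points of $\mathscr I^2$, and let $\nu$ be $\pi$ minus Lebesgue measure. Put

$$
\mathcal Q\psi=\pi(\psi)-\sum_{\ell\le J}\nu(A_\ell).
$$

This is a rule with $O(N)$ pairs of times, and

$$
\mathcal Q\psi-\iint\psi=\nu(\psi-\psi^{[J]})+\sum_{\ell\le J}\nu(R_\ell).
$$

Hoeffding's lemma and the maximal inequality give $E[\nu]_{\ell\ell}\le C(k_\ell/N)^{1/2}\le C(k_\ell/M_\ell)^{1/2}$. The variables $[\nu]_{\ell\ell}$ do not depend on $\psi$. Hence, by (4.2), (4.3) and Lemma 4, the expected error of the rule is at most $CK^{-s}$.

The expansion of $A_\ell$ has $O(M_\ell)$ terms $\psi(p)\phi_p$, each with $\iint\phi_p^2\le C/M_\ell$. The corresponding weights satisfy $E|\nu(\phi_p)|\le C(M_\ell N)^{-1/2}$. The expected mass is therefore at most

$$
1+C\sum_{\ell\le J}(M_\ell/N)^{1/2}\le1+C\sum_{\ell\le J}(k_\ell/K)^{\beta/2}\le C .
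$$

By Markov's inequality, some realization has both bounded mass and error $O(K^{-s})=O(L^{-\gamma})$. We fix that realization. The resulting rule is nonrandom and works for all covariances in the class.

*Step* (iv): *Quadrature with many visits.* If $s\ge1/\sqrt2$, then (3.2) is of order $n^{-1/2}$, and its attainment follows from Theorem 1. So assume $s<1/\sqrt2$. We construct a rule with $n$ schedules of length at most $m$, mass 1, and error of order (3.2).

Put $h=\lfloor m/2\rfloor$. Let $\pi_i,\pi_i'$, for $i\le n$, be independent empirical distributions, each of $h$ uniform points of $\mathscr I$. Set $\mathcal Q=n^{-1}\sum_i\pi_i\otimes\pi_i'$. Writing $\Lambda$ for Lebesgue measure on $\mathscr I$, and using bars for averages over $i$, we have

$$
(4.8)\qquad \mathcal Q-\Lambda\otimes\Lambda=(\bar\pi-\Lambda)\otimes\Lambda+\Lambda\otimes(\bar\pi'-\Lambda)+\nu,
$$

where $\nu=n^{-1}\sum_i(\pi_i-\Lambda)\otimes(\pi_i'-\Lambda)$. Choose the largest $K=k_J$ such that

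$$
(4.9)\qquad K\le nh,\qquad K^{(2s+1)/(s+1)}\le nh^2 .
$$

Then $n^{-1/2}+K^{-s}$ is of order (3.2).

The first two terms of (4.8) act on $f=\int\psi(\cdot,v)\,dv$, which has bounded Hölder norm. With $I_{-1}=0$, the function $(I_\ell-I_{\ell-1})f$ belongs to $Ck_\ell^{-s}$ times the convex hull of $\mathcal S_\ell$. The expected supremum over $\psi$ of these two terms is therefore at most

$$
CK^{-s}+C(nh)^{-1/2}\sum_{\ell\le J}k_\ell^{1/2-s}.
$$

The second summand is $O(K^{-s})$ if $s<1/2$, and $O(n^{-1/2})$ if $s>1/2$. If $s=1/2$, it is at most $C(nh)^{-1/2}\log(2nh)\le Cn^{-7/16}h^{-3/8}$. The last expression is a constant times the geometric mean of $n^{-1/2}$ and $(nh^2)^{-\gamma}$, since then $\gamma=3/8$. In every case the bound is of order at most (3.2).

To treat $\nu$, let $\lambda\le\ell$ and put $c_i(g)=(\pi_i'-\Lambda)(g)$ for $g\in\mathcal S_\lambda$. Hoeffding's inequality gives $E\exp\{c\,h\,c_i(g)^2\}\le2$ for small $c$. By independence and Jensen's inequality,

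$$
E\max_{g\in\mathcal S_\lambda}\sum_ic_i(g)^2\le\frac{\log(2^n|\mathcal S_\lambda|)}{ch}\le\frac{C(n+k_\lambda)}h .
$$

Given the $\pi_i'$, the variable $\nu(f\otimes g)$, for $f\in\mathcal S_\ell$, is centered and sub-Gaussian with variance proxy $C\sum_ic_i(g)^2/(n^2h)$. There are at most $\exp(Ck_\ell)$ pairs $(f,g)$. Consequently,

$$
(4.10)\qquad E[\nu]_{\ell\lambda}\le C\left\{\Big(\frac{k_\ell}{nh^2}\Big)^{1/2}+\frac{(k_\ell k_\lambda)^{1/2}}{nh}\right\}.
$$

The two bounds in (4.4) are equal when $k_\lambda=k_\ell^{s/(s+1)}$, and their minimum decays geometrically on both sides of that value. Its sum over $\lambda$ is thus $O(k_\ell^{-s+s/(2s+2)})$.

Now $\psi^{[J]}=\sum_{\ell,\lambda\le J}H_{\ell\lambda}$, and $\nu$ has total variation at most 4. Apply Lemma 4 and (4.10), treating the terms with $\lambda>\ell$ symmetrically. This gives

$$
E\sup_\psi|\nu(\psi)|\le CK^{-s}+\frac C{(nh^2)^{1/2}}\sum_{\ell\le J}k_\ell^{(1-2s^2)/(2s+2)}+\frac C{nh}\sum_{\ell,\lambda\le J}(k_\ell k_\lambda)^{(1-s)/2}.
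$$

Both exponents in the sums are positive. The right side is therefore at most

$$
CK^{-s}\left\{1+\Big(\frac{K^{(2s+1)/(s+1)}}{nh^2}\Big)^{1/2}+\frac K{nh}\right\}\le CK^{-s},
$$

by (4.9). We fix a realization whose error does not exceed its expectation.

*Step* (v): *The pilot estimator.* Let $\rho$ be the eigenvalue rate to be proved. For Theorem 1 take $m=2$, and for Theorem 3 take $L=n$. In both cases,

$$
(4.11)\qquad \rho\ge(Lm^2)^{-\gamma},\qquad \rho\ge(nm)^{-\min(1/2,\,s)}\ge(nm)^{-2s/(2s+1)} .
$$

Choose the finest level $\ell$ for which $k=k_\ell\le\rho^{-1/(2s)}$. Divide its $q^dk$ nodes into $G=\lceil q^dk/h\rceil$ groups, each of size at most $h=\lfloor m/2\rfloor$. For each ordered pair of groups, use their concatenation as a schedule, with $\lceil n/G^2\rceil$ replicates. By (4.11),

$$
(4.12)\qquad G^2\le C\Big(1+\frac{k^2}{m^2}\Big)\le CL^{(s+1)/(2s+1)},\qquad \frac Gn\le C\Big(\frac1n+\frac k{nm}\Big)\le C\rho .
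$$

In particular, this uses $O(L)$ schedules and $O(n)$ subjects.

Estimate $\psi$ at every ordered pair of nodes from the corresponding schedule, interpolate, and symmetrize. The result is $\psi^{[\ell]}+\Delta$, where $E\Delta=0$ and $\|\psi^{[\ell]}-\psi\|_\infty\le C\rho^{1/2}$. The error $\xi_{ab}$ at each pair of nodes has variance $O(G^2/n)$. Hence

$$
E\|\Delta\|_{\rm op}^2\le E\iint\Delta^2\le CG^2/n=O(n^{-c}).
$$

Since $\psi_j=\psi\psi_j/\theta_j$, the function $\psi_j$ has Hölder norm at most $B/\delta$. Its inner product $\alpha_b$ with the $b$th Lagrange function is thus $O(1/k)$. Every group has $O(k/G)$ nodes. So, for fixed $a$, the sum $\sum_b\xi_{ab}\alpha_b$ consists of $G$ independent centered blocks, each with standard deviation $O(n^{-1/2})$. The same holds with $a$ and $b$ interchanged. Therefore $E\|\Delta\psi_j\|^2\le CG/n\le C\rho$.

By Lemma 2, the $j$th eigenfunction of $\psi^{[\ell]}+\Delta$ estimates $\psi_j$ at rate $\rho^{1/2}$. Let $g$ be a measurably chosen nearest point to it in the set of unit vectors with Hölder norm at most $B/\delta$. This set is compact in $L_2$ and contains $\pm\psi_j$, so the replacement at most doubles the error. By (4.1), $\langle g,\psi g\rangle$ approximates $\theta_j$ at rate $\rho$.

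*Step* (vi): *Eigenvalues.* Let $\mathcal Q$ be the rule from Step (iii) for Theorem 1, or from Step (iv) for Theorem 3. For every realization of $g$, the kernel

$$
\psi_g(u,v)=g(u)g(v)\psi(u,v)
$$

is a covariance with bounded Hölder norm. Hence $|\mathcal Q\psi_g-\langle g,\psi g\rangle|\le C\rho$.

Put $\omega_i=\sum_{a\ne b}|w_{iab}|$, and assign $\lceil n\omega_i\rceil$ new replicates to schedule $i$. The mass is bounded and there are $O(n)$ schedules, so this takes $O(n)$ subjects. Neither the schedules nor the allocation depend on the data.

For each replicate on schedule $i$, compute

$$
\sum_{a\ne b}w_{iab}\,g(t_{ia})\,g(t_{ib})\,Z_aZ_b .
$$

By Minkowski's inequality, its variance given $g$ is at most $C\omega_i^2$. Average over the replicates and sum over $i$ to obtain $\hat\theta_j$. Given $g$, this estimator has mean $\mathcal Q\psi_g$ and variance at most

$$
C\sum_{i:\,\omega_i>0}\frac{\omega_i^2}{\lceil n\omega_i\rceil}\le\frac Cn\sum_i\omega_i\le\frac Cn .
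$$

Chebyshev's inequality and Step (v) show that $\hat\theta_j$ has rate $\rho$. This completes the proofs of Theorems 1 and 3. $\square$
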